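\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cN}{\mathcal N}
\newcommand{\Neq}{\mathcal N_{\rm eq}}
\newcommand{\re}{\rho_{\rm edge}}
\newcommand{\rs}{\rho_{\rm sc}}
\newcommand{\x}{\mathbf x}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\artanh}{artanh}

\title{A short proof of the annealed toppling of stability hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grela and Khoruzhenko (2021) found the annealed distribution of the instability
index, and the mean number of stationary points, in four scaling regions of an
$N$-dimensional landscape made of a parabolic well and a smooth homogeneous
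isotropic Gaussian field. We give a short rigorous proof of these $N\to\infty$
formulas, prefactors included. The toppling and complexity regions follow from
one integration by parts in the Gaussian Orthogonal Ensemble (GOE). The
simplicity region follows from the signed count of stationary points and an
interlacing inequality. The hierarchy region uses both tools, together with the
GOE edge limit in terms of which its formulas are stated. Central limit theorems
for individual eigenvalues and sharp large deviation asymptotics are not needed.
The argument also covers the toppling region at fixed energy and the $p$-spin
spherical model in a random external field.
\end{abstract}

\section{Introduction}

Random functions of many variables serve as models for the energy of a glass and
for the loss of a learning algorithm. A first description of such a function is
a census of its stationary points by instability index, the number of negative
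eigenvalues of the Hessian. When a confining potential is weakened, a landscape
with a single minimum turns into one with exponentially many saddles, and the
census records how this happens.

For a Gaussian field in a parabolic well, the mean total number of stationary
points was computed by Fyodorov \cite{F04,F15}. Indices proportional to the
dimension were treated in \cite{BD,FW}, and minima near the threshold by Fyodorov
and Nadal \cite{FN}. Rigorous results on the trivial phase of this and related
models can be found in \cite{BCNS,XZ}. Grela and Khoruzhenko \cite{GK} obtained
the whole annealed index distribution across the transition. They found a window
of width $N^{-1/2}$ in which the most likely index leaves zero, and called this
the toppling of stability hierarchy.

Their derivation, the only one of the full picture that we know, inserts an
approximation to the density of the $k$-th GOE eigenvalue into an exact integral.
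It uses sharp large deviation asymptotics in one region and Tracy--Widom
densities in another. In the remaining two it uses the Gaussian limit theorems of
Gustavsson and O'Rourke \cite{Gu,OR}, followed by Euler--Maclaurin summation and
nested saddle point evaluations. The errors are not estimated.

The purpose of this paper is to prove the same formulas without approximating
the density of any individual eigenvalue. In the toppling window and below it, a
law of large numbers is enough. Above it, the required control of rare large
eigenvalues comes from the fact that the mean signed count of stationary points
equals one.

\section{Main results}

Consider the landscape
\begin{equation}\label{model}
E(\x)=\frac{\mu}{2}|\x|^2+V(\x),\qquad
\av{V(\x)V(\x')}=Nf\Big(\frac{|\x-\x'|^2}{2N}\Big),\qquad \x\in\mathbb R^N,
\end{equation}
where $\mu>0$ and brackets denote expectation. We assume throughout that $f$ is
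fixed, that $f'(0)<0<f''(0)$, and that for every $N$ the field $V$ is centred
Gaussian with $C^3$ sample paths. The control parameter is $m=\mu/\sqrt{f''(0)}$.

\subsection{Counting stationary points by index}

Let $\cN_k$ be the number of stationary points of index $k$, and let
$\Neq=\sum_k\cN_k$. The annealed distribution of the index is
\[
p_k=\frac{\av{\cN_k}}{\av{\Neq}},\qquad P_t=\sum_{k\le t}p_k .
\]
Its limits are expressed through
\[
\Sigma(m)=\frac{m^2-1}{2}-\ln m,\qquad
\rs(t)=\frac2\pi\sqrt{1-t^2},\qquad
c=\Big(\frac{3\pi}{4\sqrt2}\Big)^{2/3},
\]
the Tracy--Widom law $F_k$ of the $(k+1)$-st largest GOE eigenvalue, and the GOE
edge density
\[
\re(s)=\Ai'(s)^2-s\Ai(s)^2+\tfrac12\Ai(s)\Big(1-\int_s^\infty\Ai(t)\,dt\Big).
\]

\subsection{The four regions of the transition}

The following theorem is the main result of \cite{GK}, given there as Table~1.

\begin{theorem}\label{main}
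For the model \eqref{model} the following hold as $N\to\infty$.
\begin{enumerate}
\item[a)] \emph{Simplicity region, $m>1$ fixed.} We have $\av{\Neq}\to1$ and
$p_0\to1$. With probability tending to one, the only stationary point is a
minimum.

\item[b)] \emph{Hierarchy region, $m=1+\delta N^{-1/3}$ with $\delta>0$ fixed.}
For every fixed $k$,
\[
\av{\Neq}\to2e^{-\delta^3/3}\int e^{\delta s}\re(s)\,ds,\qquad
p_k\to\frac{\int e^{\delta s}\,dF_k(s)}{\int e^{\delta s}\re(s)\,ds}.
\]
The limiting probabilities sum to one and decrease strictly with $k$.

\item[c)] \emph{Toppling region, $m=1+\delta N^{-1/2}$ with $\delta\in\mathbb R$
fixed.} Put $\psi(x)=e^{-(\delta+cx^{2/3})^2}$. For every $\kappa>0$,
\[
\av{\Neq}\sim2N^{1/4}e^{\delta^2}\int_0^\infty\psi(x)\,dx,\qquad
P_{\kappa N^{1/4}}\to\frac{\int_0^\kappa\psi(x)\,dx}{\int_0^\infty\psi(x)\,dx}.
\]
Moreover, $\av{\cN_k}\to2e^{\delta^2}\psi(\kappa)$ whenever $k/N^{1/4}\to\kappa$.

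\item[d)] \emph{Complexity region, $0<m<1$ fixed.} We have
\[
\av{\Neq}\sim\sqrt{4\pi N}\,\rs(m)\,e^{N\Sigma(m)},
\]
and the law of $k/N$ under $(p_k)$ tends to the point mass at
$\kappa_*=\int_m^1\rs(t)\,dt$.
\end{enumerate}
\end{theorem}

Toppling is read off from c). For $\delta\ge0$ the function $\psi$ is decreasing.
For $\delta<0$ it increases up to
$\kappa_{\max}=\frac{4\sqrt2}{3\pi}(-\delta)^{3/2}$ and then decreases. The last
assertion of c) shows that this profile describes the individual populations as
well as their partial sums. (The density printed in Table~1 of \cite{GK} has an
extra factor $c$, which must be dropped for it to integrate to one.)

\subsection{Two related models}

Two further models are considered in \cite{GK}. They play no part in the proof of
Theorem~\ref{main}, but that proof applies to them with little change.

In the first, the energy in \eqref{model} is fixed. This means that $\av{\cN_k}$
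is replaced, in the definition of $P_t$, by the density $\av{n_k}$ at level $E_0$
of the mean number of critical values of index $k$. Put
$q=\sqrt{f(0)f''(0)}/|f'(0)|$.

\begin{proposition}\label{energy}
Let $m=1+\delta N^{-1/2}$ and
$E_0=N\sqrt{f(0)}\,\big(-\frac1{2q}+\epsilon N^{-1/2}\big)$, with
$\delta,\epsilon\in\mathbb R$ fixed. Then $P_{\kappa N^{1/4}}$ converges as in
Theorem~\ref{main}c), with $\psi(x)$ replaced by $e^{-(\Delta_q+c_qx^{2/3})^2}$,
where
\[
c_q=c\sqrt{\frac{2q^2+3}{2q^2-1}},\qquad
\Delta_q=\frac{2q(q\delta-\epsilon)}{\sqrt{(2q^2-1)(2q^2+3)}}.
\]
\end{proposition}

The prefactor of $\Delta_q$ differs from the one printed after equation (14) of
\cite{GK}, but it agrees with the coefficients $a_1,a_2$ in Appendix~B there. The
toppling line $\epsilon=q\delta$ is the same.

The second model is the centred Gaussian field on the sphere $|\x|^2=N$ in
$\mathbb R^{N+1}$ with covariance $N\tilde f(\x\cdot\x'/N)$. Here
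$\tilde f(u)=J^2u^p/p+h^2u$, with $J>0$ and an integer $p\ge2$. The control
parameter is $B=\frac{J^2(p-2)-h^2}{J^2p+h^2}\in(-1,\frac{p-2}p]$.

\begin{proposition}\label{sphere}
In the spherical model $p_k=p_{N-k}$, and the following hold as $N\to\infty$.
\begin{enumerate}
\item[a)] For fixed $B<0$, we have $\av{\Neq}\to2$ and $p_0\to\frac12$.
\item[b)] For $B=-\beta N^{-1/3}$ with fixed $\beta>0$, the limit of $\av{\Neq}$
is twice, and that of $p_k$ for fixed $k$ is half, the corresponding limit in
Theorem~\ref{main}b) at $\delta=\beta$.
\item[c)] For $B=-\beta/N$ with fixed $\beta$, we have
$\av{\Neq}\sim2Ne^{-\beta}\int_{-1}^1e^{\beta t^2}\rs(t)\,dt$. The limit law of
$k/N$ has density proportional to $e^{\beta Q_x^2}$ on $0<x<1$, where
$\int_{Q_x}^1\rs=x$.
\item[d)] For fixed $B>0$, we have
$\av{\Neq}\sim4\sqrt{\frac{N(1+B)}{\pi B}}\big(\frac{1+B}{1-B}\big)^{N/2}$, and
the law of $k/N$ tends to the point mass at $\frac12$.
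\end{enumerate}
\end{proposition}

\section{Methods}\label{methods}

We normalise the GOE to have variance $1$ off the diagonal and $2$ on it. Let
$n=N+1$, and let $\lambda_0>\dots>\lambda_N$ be the eigenvalues of
$\mathrm{GOE}_n$. Like \cite{GK}, we start from the exact formula
\begin{equation}\label{exact}
\av{\cN_k}=\av{w(\lambda_k)},\qquad w(\lambda)=Ae^{-(\lambda/2-r)^2},\qquad
r=m\sqrt N,\qquad A\sim2e^{N\Sigma(m)}.
\end{equation}
This is equation (18) of \cite{GK}, and it has antecedents in
\cite{F04,ABC,FN,AD}. We reprove it in Lemma~\ref{KR}.

The weight $w$ is a bump of width of order one. In regions c) and d) it covers
about $N^{1/4}$ and $N^{1/2}$ eigenvalues, so only their approximate number
matters. Lemma~\ref{loop} gives a smoothed count with a bounded error, at the edge
and in the bulk alike. Its proof is the second moment case of the loop equation
argument of Bourgade, Mody and Pain \cite{BMP}, which for the GOE is one
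integration by parts.

In regions a) and b) the bump lies beyond the spectrum, where rare eigenvalues
receive a large weight. Here we use the identity $\sum_k(-1)^k\av{\cN_k}=1$.
Lemma~\ref{tail} shows that each further outlier costs a geometric factor. There
is therefore little cancellation among outliers, and the signed count bounds
their unsigned contribution. The geometric bound is a finite-$n$ form of an
observation of Ram\'irez, Rider and Vir\'ag \cite[Section~3]{RRV}. The use of a
signed count is the idea of the Euler characteristic method \cite{AT}; see
\cite{Ku} for its application to largest eigenvalues. Our contribution is the
combination of these tools, summarised in Table~\ref{tab}.

\begin{table}[ht]
\centering\small
\caption{What is used after the exact formula \eqref{exact}.}\label{tab}
\begin{tabular}{@{}lp{6.4cm}p{6.4cm}@{}}
\toprule
Region & Derivation in \cite{GK} & This paper\\
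\midrule
a) & large deviation asymptotics with their prefactor
   & signed count and interlacing\\
b) & edge limit of densities, inserted formally
   & edge limit in law, with domination proved\\
c), d) & central limit theorems for $\lambda_k$, Euler--Maclaurin formula,
     saddle points
   & one integration by parts\\
\bottomrule
\end{tabular}
\end{table}

Beyond elementary probability and linear algebra, we quote the following facts.
\begin{enumerate}
\item[(F1)] \emph{Kac--Rice formula} \cite[Chapter~6]{AW}. Let $E$ be a $C^3$
Gaussian field on $\mathbb R^N$ or a sphere, whose gradient at each point has a
density $\varphi_\x$. Its stationary points are almost surely nondegenerate. The
mean number of those with index $k$ and value in an open set $O$ is
\[
\int\varphi_\x(0)\,\big\langle|\det\nabla^2E(\x)|\,
\one\{\text{index}=k,\ E(\x)\in O\}\,\big|\,\nabla E(\x)=0\big\rangle\,d\x .
\]
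\item[(F2)] \emph{Two descriptions of the GOE} \cite{AGZ,Tr}. The ordered
eigenvalues have density
\[
Z_n^{-1}\prod_{i<j}|\lambda_i-\lambda_j|\,e^{-\sum_i\lambda_i^2/4},\qquad
Z_n=2^{n(n+3)/4}\prod_{j=1}^n\Gamma(j/2).
\]
By Householder reduction, they are also the eigenvalues of a symmetric
tridiagonal matrix with independent entries on and above the diagonal.
\item[(F3)] \emph{Wigner's law and Gaussian concentration} \cite{AGZ,DS}. The
empirical law of the $\lambda_k/(2\sqrt n)$ tends to $\rs$ in probability, and
$\Pr(\lambda_0>2\sqrt n+t)\le e^{-t^2/4}$ for $t\ge0$.
\item[(F4)] \emph{Edge limit} \cite{TW,RRV,Fo,FFG}. For fixed $k$, the variable
$n^{1/6}(\lambda_k-2\sqrt n)$ converges in law to $\Lambda_k$, whose distribution
function is $F_k$. The points $\Lambda_0>\Lambda_1>\cdots$ have mean density
$\re$, that is, $\sum_kdF_k(s)=\re(s)\,ds$.
\end{enumerate}
Fact (F4) identifies the special functions in the statement of region b). It is
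also an input to \cite{GK}, and we use it in no other region.

\section{Conclusions}

The toppling profile is the Gaussian weight $w$ evaluated at the deterministic
positions $\lambda_k\approx2\sqrt N-2c\kappa^{2/3}$, where $k=\kappa N^{1/4}$. The
hierarchy topples when the centre $2\sqrt N+2\delta$ of the weight enters the
spectrum. The law of the fluctuations of $\lambda_k$ plays no part in this, and
fixing the energy only multiplies $w$ by a second Gaussian. As in \cite{GK}, the
index distributions are annealed. We make no claim about $\av{\cN_k/\Neq}$ in
regions b)--d).

\appendix
\numberwithin{equation}{section}

\section{Random energy landscape: proof of Theorem~\ref{main}}

We write $\|X\|=\av{|X|^2}^{1/2}$ and $a\wedge b=\min(a,b)$. Constants $C$ may
depend on the fixed parameters, but not on $N$ or $k$. We shall use
\begin{equation}\label{Sigma}
\Sigma(1+t)=t^2-t^3/3+O(t^4),\qquad \Sigma(m)<(m-1)^2\quad(m>1).
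\end{equation}
Both follow from $\Sigma(1)=\Sigma'(1)=0$ and $\Sigma''(m)=1+m^{-2}$.

\subsection{Calculating $\av{\cN_k}$ and the signed count}

\begin{lemma}\label{KR}
Formula \eqref{exact} holds with
$A=\sqrt{2/\pi}\,2^{N/2}\Gamma(n/2)\,r^{-N}e^{r^2/2}$. The ratio
$A/e^{N\Sigma(m)}$ does not depend on $m$ and tends to $2$. Furthermore,
\begin{equation}\label{euler}
\sum_k(-1)^k\av{w(\lambda_k)}=1 .
\end{equation}
\end{lemma}

\begin{proof}
Differentiating the covariance shows that $\nabla^2E(\x)=\mu(I+M/r)$, where $M$ is
independent of $\nabla V(\x)$ and
\begin{equation}\label{cov}
\av{M_{ij}M_{kl}}=\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}
+\delta_{il}\delta_{jk}.
\end{equation}
In (F1), $\varphi_\x(0)$ is the density of $\nabla V(0)$ at $-\mu\x$, so it
integrates to $\mu^{-N}$. Hence
\begin{equation}\label{det}
\av{\cN_k}=r^{-N}\av{|\det(rI+M)|\,\one\{\text{index}=k\}}.
\end{equation}
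By \eqref{cov} we may take $M=gI-W$, with $g$ standard normal and $W$ an
independent $\mathrm{GOE}_N$ matrix. Insert $y=r+g$ into the ordered list of
eigenvalues of $W$. The factor $|\det(yI-W)|$ completes the product of differences
in (F2) from $N$ points to $n$ points. The index is $k$ exactly when $k$ points
lie above $y$. Thus
\[
\av{\cN_k}=\frac{Z_n}{\sqrt{2\pi}\,Z_N\,r^N}
\big\langle e^{\lambda_k^2/4-(\lambda_k-r)^2/2}\big\rangle .
\]
The exponent equals $r^2/2-(\lambda_k/2-r)^2$, and
$Z_n/Z_N=2^{N/2+1}\Gamma(n/2)$. This gives $A$. Its asymptotics follow from
Stirling's formula $\Gamma(n/2)\sim\sqrt{2\pi}\,(N/2e)^{N/2}$.

By \eqref{det}, the left side of \eqref{euler} is $\av{\det(I+M/r)}$. It suffices
to show that every nonempty principal minor of $M$ has mean zero. By Wick's
formula, this mean is a sum, over pairings of the rows and permutations $\pi$, of
$\operatorname{sgn}\pi\prod_{\{i,j\}}\av{M_{i\pi(i)}M_{j\pi(j)}}$. Fix a pairing
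and one of its pairs $\{i,j\}$. Exchanging $\pi(i)$ and $\pi(j)$ changes only the
sign, because \eqref{cov} is symmetric in all four indices. So the terms cancel.
\end{proof}

\subsection{Counting eigenvalues in a window}

\begin{lemma}\label{loop}
Let $\im z=\eta>0$, and let $R=\sqrt{z^2/4-n}$ with $\im R\ge0$. Then
\[
\Big\|\sum_k\frac{\eta}{|\lambda_k-z|^2}-\im R\Big\|\le\frac{12}\eta+\frac\eta2 .
\]
\end{lemma}

\begin{proof}
Put $G_k=(z-\lambda_k)^{-1}$, $U=z/2-\sum_kG_k$ and $D=U^2-R^2$. Then
\begin{equation}\label{imU}
\im U=\frac\eta2+\eta\sum_k|G_k|^2,\qquad\text{so}\qquad
\sum_k|G_k|^2\le\frac{|U|}\eta,\quad\sum_k|G_k|^3\le\frac{|U|}{\eta^2}.
\end{equation}
Let $\mathcal P$ be the density of the unordered eigenvalues. It is locally
Lipschitz with Gaussian decay. Since $G_i-G_j=(\lambda_i-\lambda_j)G_iG_j$ and
$\lambda_kG_k=zG_k-1$, we have
\[
2\sum_kG_k\,\partial_k\ln\mathcal P=\sum_{i\ne j}G_iG_j-z\sum_kG_k+n
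=D-\sum_kG_k^2 .
\]
Also $\partial_kG_k=G_k^2$ and $\partial_kD=-2UG_k^2$. The identity
$\sum_k\int\partial_k(G_k\bar D\mathcal P)=0$ therefore reads
\[
\|D\|^2=-\Big\langle\bar D\sum_kG_k^2\Big\rangle
+4\Big\langle\bar U\sum_kG_k\bar G_k^2\Big\rangle
\le\frac{\|D\|\,\|U\|}\eta+\frac{4\|U\|^2}{\eta^2}.
\]
Hence $\|D\|\le3\|U\|/\eta$. Together with $\|U\|^2\le|R|^2+\|D\|$, this gives
$\|U\|\le|R|+3/\eta$.

Let $d$ be the smaller of $|U-R|$ and $|U+R|$. The larger is at least $|R|$, so
$d\,|R|\le|D|$. If $|R|\ge1/\eta$, then $\|d\|\le\|D\|/|R|\le12/\eta$. Otherwise
$\|d\|\le\|U\|+|R|\le5/\eta$. Finally $|\im U-\im R|\le d$, because both imaginary
parts are nonnegative. Now use \eqref{imU}.
\end{proof}

\begin{corollary}
Let $\phi$ be continuous, with $s^2\phi(s)\to0$ as $|s|\to\infty$, and fix
$m\in[0,1)$. Then, in $L^2$,
\begin{align}
N^{-1/4}\sum_k\phi(\lambda_k-2\sqrt N)&\to
\frac1\pi\int_{-\infty}^0\phi(s)\sqrt{-s}\,ds
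=\int_0^\infty\phi(-2cx^{2/3})\,dx,\label{edge}\\
N^{-1/2}\sum_k\phi(\lambda_k-2m\sqrt N)&\to
\frac{\sqrt{1-m^2}}\pi\int\phi(s)\,ds.\label{bulk}
\end{align}
\end{corollary}

\begin{proof}
Consider first a Poisson kernel $\Pi_\zeta(s)=\im\zeta/|s-\zeta|^2$ with
$\im\zeta>0$. At $z=2\sqrt N+\zeta$ we have $N^{-1/4}\im R\to\im\sqrt\zeta$. At
$z=2m\sqrt N+\zeta$ we have $N^{-1/2}\im R\to\sqrt{1-m^2}$. These limits are the
right sides of \eqref{edge} and \eqref{bulk} for $\Pi_\zeta$. So Lemma~\ref{loop}
proves both statements for linear combinations of Poisson kernels.

The statements pass to limits in the norm $\sup_s(1+s^2)|\phi(s)|$, since an error
of norm $\varepsilon$ is bounded pointwise by $\varepsilon\Pi_{\mathrm i}$. We may
thus assume that $\phi$ has compact support. Then
$\pi^{-1}\int\phi(a)\Pi_{a+\mathrm i\eta}\,da\to\phi$ in this norm as $\eta\to0$,
because the convergence is uniform and the integral is $O(\eta/s^2)$ for large
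$|s|$. The integral is in turn a norm limit of its Riemann sums.
\end{proof}

\subsection{Bounding the contribution of outliers}

\begin{lemma}\label{tail}
Let $\theta(a)=\Pr(\lambda_0>a)$.
\begin{enumerate}
\item[(i)] For all $a$ and $k$, we have $\Pr(\lambda_k>a)\le\theta(a)^{k+1}$.
\item[(ii)] Let $v\ge0$ be continuous and nondecreasing, with
$\av{v(\lambda_0)}<\infty$ and $\sum_k(-1)^k\av{v(\lambda_k)}\le K$. If
$\theta(a)\le\frac12$, then
$\av{v(\lambda_k)}\le\av{v(\lambda_k\wedge a)}+2K\theta(a)^k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $T$ be the tridiagonal matrix of (F2), and let $\nu$ count eigenvalues
above $a$. Let $\tau$ be the least $j$ for which the upper left $j\times j$ block
has an eigenvalue above $a$. By Cauchy interlacing, $\tau$ exists exactly when
$\nu(T)\ge1$.

Suppose $\tau=j$, and delete row and column $j$. What remains is the direct sum of
an upper block with $\nu=0$ and a lower block $T_j$. By interlacing,
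$\nu(T)\le1+\nu(T_j)$. The block $T_j$ is independent of the event $\{\tau=j\}$,
and it always satisfies $\nu(T_j)\le\nu(T)$. Therefore
\[
\Pr(\nu(T)\ge k+1)\le\sum_j\Pr(\tau=j)\Pr(\nu(T_j)\ge k)
\le\theta(a)\Pr(\nu(T)\ge k),
\]
and (i) follows by induction.

(ii) Put $u(\lambda)=v(\lambda)-v(\lambda\wedge a)$. This function is
nondecreasing and vanishes for $\lambda\le a$. By (i),
$\Pr(\lambda_k>b)\le\theta(a)^k\Pr(\lambda_0>b)$ for $b\ge a$. Integrating against
$du(b)$ gives $\av{u(\lambda_k)}\le\theta(a)^k\av{u(\lambda_0)}$. The numbers
$v(\lambda_k)$ are nonnegative and nonincreasing in $k$, so
\[
K\ge\av{v(\lambda_0)-v(\lambda_1)}\ge\av{u(\lambda_0)-u(\lambda_1)}
\ge\tfrac12\av{u(\lambda_0)}.\qedhere
\]
\end{proof}

In regions a) and b) we apply (ii) to $v(\lambda)=w(\lambda\wedge2r)\ge w(\lambda)$.
The difference $v-w$ is nondecreasing and at most $A\one\{\lambda>2r\}$. Its
alternating sum over the eigenvalues is at most the first term, so by
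\eqref{euler} we may take $K=1+A\theta(2r)$. For large $N$ we have $r\ge\sqrt n$,
and (F3) and \eqref{Sigma} give
\[
\theta(2r)\le e^{-(r-\sqrt n)^2},\qquad
N\Sigma(m)\le(r-\sqrt N)^2\le(r-\sqrt n)^2+m .
\]
Thus $K$ is bounded. In both regions, for large $N$,
\begin{equation}\label{key}
\av{w(\lambda_k)}\le\av{w(\lambda_k\wedge a)}+C\theta(a)^k
\qquad\text{if }a\le2r\text{ and }\theta(a)\le\tfrac12 .
\end{equation}

\subsection{Asymptotics across the transition}

\subsubsection{Region a) $m>1$}\label{regA}

By \eqref{Sigma} there is $b\in(1,m)$ with $(m-b)^2>\Sigma(m)$. Take
$a=2b\sqrt N$. Then $w(a)=Ae^{-N(m-b)^2}$ is exponentially small, and so is
$\theta(a)$ by (F3). By \eqref{key},
\[
\sum_{k\ge1}\av{w(\lambda_k)}\le Nw(a)+2C\theta(a)\to0 .
\]
Now \eqref{euler} gives $\av{w(\lambda_0)}\to1$. Hence $\av{\Neq}\to1$ and
$p_0\to1$.

For fixed $N$, the maxima of $|V|$ over unit cubes are identically distributed
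with Gaussian tails. By Borel--Cantelli, $V(\x)=o(|\x|^2)$ almost surely, so $E$
has a global minimum. Markov's inequality for $\Neq-1\ge0$ completes a).

\subsubsection{Region b) $m=1+\delta N^{-1/3}$}\label{regB}

Write $\lambda=2\sqrt N+\sigma N^{-1/6}$, and let $\sigma_k$ correspond to
$\lambda_k$. By (F4), $\sigma_k\to\Lambda_k$ in law. By \eqref{exact} and
\eqref{Sigma},
\begin{equation}\label{wb}
w(\lambda)=A'\exp\Big(\delta\sigma-\frac{\sigma^2}{4N^{1/3}}\Big),\qquad
A'\to2e^{-\delta^3/3}.
\end{equation}
To pass to the limit in the means and in their sum, we show that for large $N$
\begin{equation}\label{dom}
\av{w(\lambda_k)}\le C(k+1)^{-3/2}\qquad(0\le k\le N).
\end{equation}

By tightness, fix $L\ge1$ such that $a=2\sqrt N+LN^{-1/6}$ has
$\theta(a)\le\frac12$ for large $N$. Since $w(a)$ is bounded, \eqref{key} gives
\eqref{dom} for $k=0$. For $s\ge L$, let $X$ be the number of $\sigma_j$ in
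$[-s,s]$. Apply Lemma~\ref{loop} at $z=2\sqrt N+\mathrm i\eta$ with
$\eta=sN^{-1/6}\le s$. Each counted eigenvalue contributes at least $1/(2\eta)$ to
the sum, and $\eta^2|R|^2\le s^3+\eta^4+\eta^2$. Hence $\|X\|\le Cs^2$.

For $k\ge1$, Lemma~\ref{tail}(i) and Chebyshev's inequality now give
\[
\Pr(\sigma_k>-s)\le\Pr(\sigma_{\lfloor k/2\rfloor}>L)+\Pr(X\ge k/2)
\le2^{-k/2}+Cs^4/k^2 .
\]
Also $w(\lambda_k\wedge a)\le Ce^{-\delta s}+C\one\{\sigma_k>-s\}$. Taking
$s=Lk^{1/8}$ and using \eqref{key} proves \eqref{dom}.

By \eqref{wb}, $w^2$ is at most a constant times the weight with parameter
$2\delta$. So \eqref{dom} at $2\delta$ shows that $w(\lambda_k)$ is bounded in
$L^2$. Convergence in law therefore gives
\[
\av{\cN_k}\to2e^{-\delta^3/3}\av{e^{\delta\Lambda_k}} .
\]
By \eqref{dom} we may sum over $k$, and (F4) identifies the sum. The limits
decrease strictly because $\Lambda_k>\Lambda_{k+1}$. This proves b).

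\subsubsection{Region c) $m=1+\delta N^{-1/2}$}\label{regC}

Here $A\to2e^{\delta^2}$ and $w(2\sqrt N+s)=A\phi(s)$, where
$\phi(s)=e^{-(s/2-\delta)^2}$. Since $\phi(-2cx^{2/3})=\psi(x)$, the formula for
$\av{\Neq}$ is the mean of \eqref{edge}.

For $x,L>0$, approximate the indicator of $(-2cx^{2/3},L]$ from above and below by
continuous functions in \eqref{edge}. By (F3), the probability of an eigenvalue
above $2\sqrt N+L$ tends to zero as $L\to\infty$, uniformly in $N$. Hence
\[
N^{-1/4}\,\#\{j:\lambda_j>2\sqrt N-2cx^{2/3}\}\to x\quad\text{in probability}.
\]
Let $k/N^{1/4}\to\kappa>0$. Taking $x$ on either side of $\kappa$ shows that
$\lambda_k-2\sqrt N\to-2c\kappa^{2/3}$ in probability. As $\phi$ is bounded and
continuous, $\av{\cN_k}\to2e^{\delta^2}\psi(\kappa)$. Finally $\av{\cN_k}\le A$
for all $k$, so bounded convergence gives
\[
N^{-1/4}\sum_{k\le\kappa N^{1/4}}\av{\cN_k}\to2e^{\delta^2}\int_0^\kappa\psi(x)\,dx .
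\]
This proves c).

\subsubsection{Region d) $0<m<1$}\label{regD}

Here $w(2m\sqrt N+s)=Ae^{-s^2/4}$. By \eqref{bulk},
\[
\frac1{A\sqrt N}\sum_kw(\lambda_k)\to\sqrt\pi\,\rs(m)\quad\text{in }L^2,
\]
which gives the formula for $\av{\Neq}$. Let $Y$ be the part of this normalised
sum with $|k/N-\kappa_*|>\varepsilon$. By Wigner's law there is $\gamma>0$ such
that, with probability tending to one, all these $k$ satisfy
$|\lambda_k-2m\sqrt N|\ge\gamma\sqrt N$. On that event $Y\le ne^{-\gamma^2N/4}$.
So $Y\to0$ in probability. Since $Y$ is bounded in $L^2$, also $\av{Y}\to0$. This
proves d) and completes the proof of Theorem~\ref{main}.\qed

\section{Fixed energy: proof of Proposition~\ref{energy}}

At a given point, $V$ is independent of $\nabla V$, and
$\av{V\partial_i\partial_jV}=f'(0)\delta_{ij}$. The Cauchy--Schwarz inequality for
$V$ and its Laplacian gives $q^2\ge N/(N+2)$ for every $N$, so $q\ge1$. In the
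proof of Lemma~\ref{KR} we may therefore take
\[
\frac{qV}{\sqrt{Nf(0)}}=-g+\sqrt{q^2-1}\,g',
\]
with $g'$ a further independent standard normal variable. Under the probability
measure $\mu^N\varphi_\x(0)\,d\x$, the variable $\mu^2|\x|^2/|f'(0)|$ has the
$\chi_N^2$ law. The energy in (F1) is thus given by
\[
\frac{qE}{\sqrt{Nf(0)}}=\frac{\sqrt N}2+H-g,\qquad
H=\frac{\chi^2_N}{2r}-\frac{\sqrt N}2+\sqrt{q^2-1}\,g',
\]
where $H$ is independent of $g$ and $W$. By the local central limit theorem, the
density $\varrho_N$ of $H$ converges uniformly to the normal density with mean
$-\delta/2$ and variance $q^2-\frac12$.

If $y=r+g=2\sqrt N+s$, then $E=E_0$ means $H=s+q\epsilon-\delta$. So, up to a
factor independent of $k$, the density $\av{n_k}$ is given by \eqref{exact} with
$w(2\sqrt N+s)$ multiplied by $\varrho_N(s+q\epsilon-\delta)$. After division by a
constant, this weight is
\[
e^{-(s/2-\delta)^2}
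\Big[\exp\Big(-\frac{(s+q\epsilon-\delta/2)^2}{2q^2-1}\Big)+o(1)\Big],
\]
with $o(1)$ uniform in $s$. By \eqref{edge}, the error term contributes
$o(N^{1/4})$ to the sum over all $k$. The argument of \ref{regC} applies to the
main term. At $s=-2cx^{2/3}$, completing the square shows that this term is a
constant multiple of $e^{-(\Delta_q+c_qx^{2/3})^2}$.\qed

\section{Spherical model: proof of Proposition~\ref{sphere}}

Rescale the field to the unit sphere, with covariance $\tilde f(\x\cdot\x')$.
Differentiation shows that the gradient has covariance $\tilde f'(1)I$ and is
independent of the Hessian $\sqrt{\tilde f''(1)}\,(\xi I+M)$ (see \cite{F15}).
Here $M$ is as in \eqref{cov}, and $\xi$ is an independent centred normal variable
of variance $\tilde f'(1)/\tilde f''(1)=\frac{1-B}{1+B}$. The sphere has area
$2\pi^{n/2}/\Gamma(n/2)$, so (F1) becomes
\[
\av{\cN_k}=\frac{2\av{|\det(\xi I+M)|\,\one\{\text{index}=k\}}}{\av{|\xi|^N}} .
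\]
Write $w_r$ for the weight in Lemma~\ref{KR}. Split according to the sign of
$\xi$, and use \eqref{det} and the symmetry $M\to-M$. This gives
$\av{\cN_k}=\av{v(\lambda_k)}+\av{v(\lambda_{N-k})}$, where
\[
v(\lambda)=\frac{2\av{\xi^Nw_\xi(\lambda)\one\{\xi>0\}}}{\av{|\xi|^N}}
=A_\circ\,e^{-B\lambda^2/4}\,\Phi\Big(\lambda\sqrt{\tfrac{1-B}2}\Big),\qquad
A_\circ=2\sqrt{1+B}\,e^{N\artanh B}.
\]
Here $\Phi$ is the standard normal distribution function, and the second equality
is a Gaussian integral. In particular $p_k=p_{N-k}$.

\emph{Regions a) and b).} The function $v$ is an average of the weights $w_r$, and
$\av{v(\lambda_k)}$ is finite since $|B|<1$. So $v$ satisfies \eqref{euler}. It
increases on $\lambda\le0$ because every $w_r$ does, and on $\lambda\ge0$ because
$B<0$. Lemma~\ref{tail}(ii) with $K=1$ therefore gives \eqref{key} for $v$,
whenever $\theta(a)\le\frac12$.

For fixed $B<0$ we have $\artanh B<B$. So $v(2b\sqrt N)$ is exponentially small
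for some $b>1$, and the first paragraph of \ref{regA} applies to $v$. This proves
a).

For $B=-\beta N^{-1/3}$, the counterpart of \eqref{wb} is
\[
v(\lambda)=A'\exp\Big(\beta\sigma+\frac{\beta\sigma^2}{4N^{2/3}}\Big)\,
\Phi\Big(\lambda\sqrt{\tfrac{1-B}2}\Big),\qquad A'\to2e^{-\beta^3/3}.
\]
Thus $v\to2e^{-\beta^3/3}e^{\beta\sigma}$ locally uniformly in $\sigma$. By
monotonicity, $v\le Ce^{-\beta s}$ for $\sigma\le-s$ and $L\le s\le LN^{1/8}$.
Treating $\lambda\le0$ and $\lambda\ge0$ separately, we also get
$v^2\le C(1+\tilde v)$, where $\tilde v$ is the weight with parameter $2\beta$.
Together with \eqref{key}, these are the properties of $w$ used in \ref{regB}. So
$\av{v(\lambda_k)}$ satisfies \eqref{dom} and has the limit found there, with
$\delta=\beta$. This proves b).

\emph{Regions c) and d).} Since $\lambda_{N-k}$ has the law of $-\lambda_k$, we
have $\av{\cN_k}=A_\circ\av{e^{-B\lambda_k^2/4}}$.

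For $B=-\beta/N$ we have $A_\circ\to2e^{-\beta}$. By (F3) and symmetry, the
variables $e^{\beta\lambda_k^2/(4N)}$ are bounded in $L^2$ for large $N$,
uniformly in $k$. By Wigner's law they tend to $e^{\beta Q_x^2}$ in probability
when $k/N\to x\in(0,1)$. So $\av{\cN_k}\to2e^{-\beta}e^{\beta Q_x^2}$ boundedly,
and summing over $k$ proves c).

For fixed $B>0$, the argument of \ref{regD} with $m=0$ and the weight
$A_\circ e^{-Bs^2/4}$ gives $\av{\Neq}\sim2A_\circ\sqrt{N/(\pi B)}$ and
concentration at $\kappa_*=\frac12$. This proves d).\qed

\end{document}
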